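# Mode-Seeking Divergences: A Short Proof of the Mode Identification Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

When a unimodal model is fitted to a multi-modal distribution, the choice of divergence decides whether the fit settles on one mode or spreads over several. Li and Farnia (2023) gave conditions on an f-divergence under which a symmetric quasiconcave fit locates one component of a mixture, with error bounds for weakly, strongly and uniformly mode-seeking divergences. We give a short, self-contained proof of their theorem, with the same hypotheses, rates and uniformity in the number of components. All three bounds follow from one inequality, obtained by integrating a one-sided quadratic lower bound on $f$. In the strong and uniform cases, the argument also shows that the fit is close to a component in total variation.

## 1 INTRODUCTION

Many generative models are trained by minimizing an f-divergence. Examples include the original generative adversarial network (Goodfellow et al., 2014) and f-GANs (Nowozin et al., 2016). If the model is too simple to represent the data, some divergences favor a single mode while others favor covering all of them (Bishop, 2006).

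Li and Farnia (2023, Theorem 4.3) turned the first behavior into a dimension-free guarantee. They bound the distance from the center of the fitted distribution to the nearest center of the mixture, at three levels of precision. Their proof has a separate estimate for each level, and the two finer levels require a long second-order calculation. This suggests a question:

*Can a single elementary inequality account for all three guarantees?*

We show that it can. Let $P$ be the mixture, $Q$ the fit, and $w$ the largest mixture weight. The main observation is that the curvature of $f$ is needed only where $P/Q<w$. There it prevents $wQ$ from substantially exceeding $P$. The components far from the center of $Q$ barely overlap with $Q$, so $Q$ is approximately bounded above by the one remaining component. Both have total mass one, so they are close. No second-order estimate is needed where $P/Q>w$.

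This paper makes the following contributions:

- We derive all three parts of the theorem from one Pinsker-type inequality (Proposition A.2).
- In the strong and uniform cases, we obtain closeness in total variation as an intermediate step (Theorem 4.4).

## 2 RELATED WORKS

Minka (2005) and Bishop (2006) describe mode-seeking behavior qualitatively, and Shannon et al. (2020) relate it to the tail weights of the divergence. The theorem studied here is due to Li and Farnia (2023), whose Appendix C is the only earlier proof we know. Later works address different questions. These include local optima (Li et al., 2024), mode collapse in variational inference (Soletskyi et al., 2024; Sheng et al., 2025), and exact recovery of the mean of a symmetric target (Margossian et al., 2025; Marks et al., 2026).

We keep several ideas of Li and Farnia (2023): normalizing $f$, comparing the fit with the heaviest component, enclosing distant components in slabs, and testing with a half-space through the fitted center. We also follow their use of the Brunn–Minkowski inequality to show that projections are unimodal, a classical level-set argument (compare Anderson, 1955). Each of these steps is proved below.

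The simplification lies in the divergence estimate, which takes up most of their proof. In their equation numbering, we no longer need:

- the separate limiting argument with binary divergences for the weak case (10);
- the symmetric three-cell partition and its extremal cell probabilities (14)–(17);
- the two-sided expansion of $f$ (18)–(19);
- the restriction on the range of $\epsilon$ imposed by that expansion, and the argument that removes it (21);
- the two-sided curvature inequality for the uniform case (26).

Bounding the gap between $f$ and a tangent line, then applying Cauchy–Schwarz, is a standard route to Pinsker-type inequalities (Gilardoni, 2006; Sason and Verdú, 2016; Melbourne, 2020). We adapt it by taking the tangent at the mixture weight instead of at $1$, keeping only the left half of the quadratic term, and setting aside a set of small $Q$-probability.

## 3 PRELIMINARIES

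### 3.1 f-divergence measures

We use the same symbol for a density on $\mathbb R^d$ and its probability measure. All sets are measurable. Let $f:[0,\infty)\to\mathbb R\cup\{\infty\}$ be convex and finite on $(0,\infty)$, with $f(1)=0$.[^1] Write $L:=\lim_{t\to\infty}f(t)/t$. With the usual convention at the zeros of $Q$,
$$
D_f(P\|Q):=\int f(P/Q)\,\mathrm dQ+L\cdot P(\{Q=0\}).
$$
Adding a multiple of $t-1$ to $f$ does not change $D_f$. Throughout, $f'$ is the left derivative, $x_+:=\max\{x,0\}$, and $d_{\mathrm{TV}}(Q,p):=\sup_H\,(Q(H)-p(H))$.

[^1]: Finiteness on $(0,\infty)$ is implicit in Li and Farnia (2023), whose proof uses $f(1/k)<\lim_{t\to0}f(t)$. Without it, every candidate could have infinite divergence and hence be a minimizer.

### 3.2 The Brunn–Minkowski inequality

Besides the inequalities of Jensen, Chebyshev and Cauchy–Schwarz, we quote only the following form of the Brunn–Minkowski inequality (Gardner, 2002). For convex sets $K,K'\subseteq\mathbb R^m$ and $0<\lambda<1$,
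$$
\mathrm{Vol}\big(\lambda K+(1-\lambda)K'\big)\ge\min\{\mathrm{Vol}(K),\mathrm{Vol}(K')\}. \tag{1}
$$

## 4 MODE-SEEKING f-DIVERGENCES

The conditions and definitions in this section are those of Li and Farnia (2023).

- **(MS1)** The limit $L$ is finite.
- **(MS2)** For every $s\in(0,1)$, the restriction of $f$ to $[s,\infty)$ is not affine.
- **(MS3)** For some $s>1$ and $\beta>0$, the function $f(t)-\beta t^2/2$ is convex on $(0,s]$.
- **(MS4)** For some $s>1$, the derivative $f''$ exists and is continuous and non-increasing on $(0,s]$.

**Definition 4.1.** The divergence $D_f$ is *weakly*, *strongly* or *uniformly mode-seeking* when MS1–2, MS1–3 or MS1–4 hold, respectively.

**Definition 4.2.** A density $p$ on $\mathbb R^d$ is *symmetric quasiconcave* with *center* $\boldsymbol\mu$ when all its superlevel sets are convex and $\mathbf x\mapsto p(\boldsymbol\mu+\mathbf x)$ is even.

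Let $\mathcal P$ be any family of symmetric quasiconcave densities with finite second moments. Let $P=\sum_{i=1}^k w_ip_i$ be a mixture of $k\ge2$ members of $\mathcal P$, with positive weights, distinct centers $\boldsymbol\mu_i$ and covariance matrices $\boldsymbol\Sigma_i$. Put
$$
\sigma_{\max}:=\max_i\lambda_{\max}^{1/2}(\boldsymbol\Sigma_i),\qquad
\delta_{\min}:=\min_{i\ne j}\|\boldsymbol\mu_i-\boldsymbol\mu_j\|_2 .
$$
Under MS1, the *mode-seeking order* of $D_f$ is
$$
\mathring f(\gamma):=\inf_{0<\epsilon<1/2}\left\{\frac\gamma\epsilon+\sqrt{-\epsilon f(1/\epsilon)+(1-\epsilon)L+\epsilon}\right\}.
$$
The following theorem is proved in Appendix A.

**Theorem 4.3** (Li and Farnia, 2023). *Suppose that $Q$ minimizes $D_f(P\|\cdot)$ over $\mathcal P$. Let $\boldsymbol\mu_Q$ be its center and let $\delta:=\min_i\|\boldsymbol\mu_Q-\boldsymbol\mu_i\|_2$. Each constant below depends only on its subscripts.*

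- *For weakly mode-seeking $D_f$,*
$$
\delta\le C_{f,k}\,\sigma_{\max}. \tag{2}
$$
- *For strongly mode-seeking $D_f$, we have $\mathring f(\gamma)\to0$ as $\gamma\to0$, and*
$$
\delta\le C'_{f,k}\,\sigma_{\max}\,\mathring f(\sigma_{\max}/\delta_{\min}). \tag{3}
$$
- *For uniformly mode-seeking $D_f$,*
$$
\delta/\sigma_{\max}\le C_f\,k\,\mathring f(k\sigma_{\max}/\delta_{\min}) \tag{4}
$$
*whenever the right side of (4) is at most $1$.*

The three constants are given in (10), (13) and (14). On the way to (3) and (4), we prove a statement about the whole fitted distribution.

**Theorem 4.4.** *In the same setting, let $\boldsymbol\mu_j$ be a center nearest to $\boldsymbol\mu_Q$. For strongly mode-seeking $D_f$,*
$$
d_{\mathrm{TV}}(Q,p_j)\le C\,k\,\mathring f(k\sigma_{\max}/\delta_{\min}),
$$
*where $C$ depends only on $f$ and $k$. For uniformly mode-seeking $D_f$, the constant can be chosen to depend only on $f$.*

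## 5 CONCLUSION

The three mode-seeking guarantees follow from one inequality. Its linear term gives the weak guarantee, its quadratic term gives the strong one, and MS4 makes the resulting coefficient independent of $k$. The proof of (3) uses strong convexity only on $(0,1]$. That bound therefore also holds for some divergences that fail MS3, such as the one with $f(t)=(1-t)_+^2$. We have not addressed whether the rate $\mathring f$ is optimal.

## A APPENDIX – PROOF OF THEOREMS 4.3 AND 4.4

We need two propositions. The first concerns one-dimensional projections.

**Proposition A.1.** *Let $\mathbf x$ have a symmetric quasiconcave density $p$ with center $\boldsymbol\mu$. Let $\mathbf u$ be a unit vector, $z:=\mathbf u^T(\mathbf x-\boldsymbol\mu)$, and $t,r,\sigma>0$.*

1. $\mathbb P(|z-t|\le r)\le r/t$.
2. *If $\mathbb E[z^2]\le\sigma^2$, then $\mathbb P(0\le z\le t)\ge\dfrac38\cdot\dfrac{t}{t+2\sigma}$.*

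*Proof.* The density of $z$ is even, and we claim that it is non-increasing on $[0,\infty)$. This is immediate for $d=1$. For $d\ge2$, take $\boldsymbol\mu=0$ and $\mathbf u=\mathbf e_1$. The density at $s$ is $\int_0^\infty\mathrm{Vol}(K_s^h)\,\mathrm dh$, where $K_s^h:=\{\mathbf y\in\mathbb R^{d-1}:p(s,\mathbf y)\ge h\}$. For $0\le s<s'$ and $\lambda:=(1+s/s')/2$, convexity and symmetry give
$$
K_s^h\supseteq\lambda K_{s'}^h+(1-\lambda)(-K_{s'}^h).
$$
Thus $\mathrm{Vol}(K_s^h)\ge\mathrm{Vol}(K_{s'}^h)$ by (1), which proves the claim.

Part 1 is trivial if $r\ge t$. Otherwise $[t-r,t+r]$ is a final segment of $[0,t+r]$, so its probability is at most $\frac{2r}{t+r}\cdot\frac12\le r/t$. For part 2, $[0,t]$ is an initial segment of $[0,t+2\sigma]$, and the latter has probability at least $3/8$ by symmetry and Chebyshev's inequality. ∎

The second proposition is the inequality behind all three cases. It holds for arbitrary densities $P$ and $Q$.

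**Proposition A.2.** *Let $f$ be non-increasing with $L=0$. Let $0<w<1$ and $a:=-f'(w)$, and let $\beta\ge0$ be such that $f(t)-\beta t^2/2$ is convex on $(0,w]$. If $D_f(P\|Q)\le f(w)$ and $Q(B)=\epsilon>0$, then every $A\subseteq B^c$ satisfies*
$$
a\big(w-P(B^c)\big)+\frac\beta2\big(wQ(A)-P(A)\big)_+^2\le a\epsilon-\epsilon f(1/\epsilon). \tag{5}
$$

*Proof.* Use the tangent at $w$ to $f(t)-\beta t^2/2$ when $t\le w$, and the tangent at $w$ to $f$ when $t\ge w$. This gives
$$
f(t)\ge f(w)+a(w-t)+\frac\beta2(w-t)_+^2\qquad(t\ge0), \tag{6}
$$
where $t=0$ is included because $f(0)\ge f(0+)$.

Let $R:=P/Q$, so that $\int_E R\,\mathrm dQ\le P(E)$ for every set $E$. Apply Jensen's inequality and the monotonicity of $f$ on $B$, and apply (6) on $B^c$. Since $a\ge0$,
$$
f(w)\ge\int f(R)\,\mathrm dQ\ge\epsilon f(1/\epsilon)+(1-\epsilon)\big(f(w)+aw\big)-aP(B^c)+\frac\beta2\int_A(w-R)_+^2\,\mathrm dQ .
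$$
By Cauchy–Schwarz, the last integral is at least $(wQ(A)-P(A))_+^2$. Hence the left side of (5) is at most $\epsilon(f(w)+aw)-\epsilon f(1/\epsilon)$. Finally, (6) at $t=1$ gives $f(w)+aw\le a$. ∎

*Proof of Theorems 4.3 and 4.4.* Write $\sigma:=\sigma_{\max}$. Subtracting $L(t-1)$ from $f$ preserves $D_f$, $\mathring f$ and MS1–4, so we assume $L=0$. The constants below refer to this normalized $f$. By convexity, $f$ is non-increasing. Moreover $f'(w)<0$ for $0<w<1$, since otherwise $f$ would be constant on $[w,\infty)$, contrary to MS2.

By its definition, $\mathring f$ is non-decreasing and satisfies $\mathring f(c\gamma)\le c\mathring f(\gamma)$ for $c\ge1$. The choice $\epsilon=\sqrt\gamma$ shows that $\mathring f(\gamma)\to0$ as $\gamma\to0$.

Since $P\ge w_ip_i$, we have $D_f(P\|p_i)\le f(w_i)$. With $w_{\max}:=\max_iw_i\in[1/k,1)$, the minimality of $Q$ gives
$$
D_f(P\|Q)\le f(w_{\max})\le f(1/k). \tag{7}
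$$

**Choice of $B$.** Fix $\rho>0$ and $0<\epsilon<1/2$. Set
$$
\gamma:=k\sigma/\rho,\qquad \eta:=\gamma/\epsilon+\sqrt{\epsilon-\epsilon f(1/\epsilon)},
$$
so that $\inf_\epsilon\eta=\mathring f(\gamma)$. Call an index $i$ *far* if $\|\boldsymbol\mu_i-\boldsymbol\mu_Q\|_2\ge\rho$. For each far $i$, let $\mathbf u_i$ be the unit vector in the direction of $\boldsymbol\mu_i-\boldsymbol\mu_Q$, and define the slab
$$
S_i:=\{\mathbf x:|\mathbf u_i^T(\mathbf x-\boldsymbol\mu_i)|\le\epsilon\rho/k\}.
$$
Proposition A.1.1 gives $Q(S_i)\le\epsilon/k$, and Chebyshev's inequality gives $p_i(S_i^c)\le\gamma^2/\epsilon^2$. Because $Q$ has a density, the union of these slabs can be enlarged to a set $B$ with $Q(B)=\epsilon$. Then
$$
\tau:=\sum_{i\text{ far}}w_ip_i(B^c)\le\min\{1,\gamma^2/\epsilon^2\}.
$$
Since $f(1/\epsilon)\le0$, it follows that for every $a\ge0$,
$$
a(\tau+\epsilon)-\epsilon f(1/\epsilon)\le(1+a)\eta^2, \tag{8}
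$$
and also
$$
\tau+\epsilon\le\sqrt\tau+\sqrt\epsilon\le\eta. \tag{9}
$$

**The weakly mode-seeking case.** We may assume $\delta>0$. Take $\rho=\delta$, so that every index is far and $P(B^c)=\tau$. By (7), Proposition A.2 applies with $w=1/k$, $\beta=0$ and $a=a_k:=-f'(1/k)>0$. Together with (8), it gives $a_k/k\le(1+a_k)\eta^2$. Taking the infimum over $\epsilon$,
$$
\mathring f(k\sigma/\delta)^2\ge\frac{a_k}{k(1+a_k)}.
$$
Choose $\gamma_0>0$, depending only on $f$ and $k$, such that $\mathring f(\gamma_0)^2$ is smaller than the right side. Then $k\sigma/\delta>\gamma_0$, which proves (2) with
$$
C_{f,k}=k/\gamma_0. \tag{10}
$$

**The strongly mode-seeking case.** Take $\rho=\delta_{\min}/2$, $w=w_{\max}$ and $a=-f'(w)$. Let $\beta>0$ be any number such that $f(t)-\beta t^2/2$ is convex on $(0,w]$, and put
$$
\kappa:=\sqrt{2(1+a)/\beta}.
$$
Let $\boldsymbol\mu_j$ be a center nearest to $\boldsymbol\mu_Q$. By the triangle inequality every $i\ne j$ is far, so
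$$
P(A)\le wp_j(A)+\tau\qquad\text{for all }A\subseteq B^c.
$$
In particular $w-P(B^c)\ge-\tau$. Hence (5) and (8) give $wQ(A)\le P(A)+\kappa\eta$ for all $A\subseteq B^c$. For an arbitrary set $H$, take $A=H\setminus B$ and use (9):
$$
wQ(H)\le\epsilon+wQ(A)\le\epsilon+wp_j(A)+\tau+\kappa\eta\le wp_j(H)+(1+\kappa)\eta .
$$
Divide by $w\ge1/k$ and take the infimum over $\epsilon$. Since $\gamma=2k\sigma/\delta_{\min}$,
$$
d_{\mathrm{TV}}(Q,p_j)\le2(1+\kappa)\,k\,\mathring f(k\sigma/\delta_{\min}). \tag{11}
$$

If $\delta>0$, consider the half-space $H:=\{\mathbf x:(\boldsymbol\mu_Q-\boldsymbol\mu_j)^T(\mathbf x-\boldsymbol\mu_Q)>0\}$. Symmetry gives $Q(H)=\frac12$, while Proposition A.1.2 gives $p_j(H)\le\frac12-\frac38\cdot\frac{\delta}{\delta+2\sigma}$. Therefore (11) yields
$$
\frac{\delta}{\delta+2\sigma}\le6(1+\kappa)\,k\,\mathring f(k\sigma/\delta_{\min}), \tag{12}
$$
which also holds when $\delta=0$.

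Now take $\beta$ from MS3. Since $w\ge1/k$, we have $a\le a_k$, and so $\kappa\le\kappa_{f,k}:=\sqrt{2(1+a_k)/\beta}$. Thus (11) proves the first part of Theorem 4.4. By (2), $\delta+2\sigma\le(C_{f,k}+2)\sigma$, so (12) proves (3) with
$$
C'_{f,k}=6k^2(1+\kappa_{f,k})(C_{f,k}+2). \tag{13}
$$

**The uniformly mode-seeking case.** Since $f''$ is non-increasing, we may use $\beta=f''(w)$ in (11) and (12). Here $\beta\ge f''(1)$, and $f''(1)>0$ by MS3. Also $a=-f'(1)+\int_w^1f''(t)\,\mathrm dt\le-f'(1)+\beta$, so
$$
\kappa\le\kappa_f:=\sqrt{2+\frac{2(1-f'(1))}{f''(1)}}.
$$
Thus (11) proves the second part of Theorem 4.4. Finally, set
$$
C_f=18(1+\kappa_f), \tag{14}
$$
and let $\theta$ denote the right side of (4). By (12), $3\delta\le\theta(\delta+2\sigma)$. If $\theta\le1$, this gives $3\delta\le\delta+2\theta\sigma$, that is, $\delta/\sigma\le\theta$. This is (4). ∎
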